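\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\val}{\operatorname{val}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Concave Thread Assignment on Identical Servers: A Near-Linear Time Approximation Scheme for Any Fixed Number of Resources, with Nearly Matching Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{assign and allocate (AA)} problem, $n$ threads are placed on $m$ identical servers, and the resources of each server are divided among its threads so as to maximize the total utility. For one resource type and concave utilities, Lai \emph{et al.} gave a $0.828$ approximation in near-linear time. A randomized polynomial time approximation scheme for that case follows from later work on multiple knapsack. We consider any fixed number $d$ of resource types, with nonnegative, nondecreasing, concave utilities given by a value oracle. We give a deterministic $1-\epsilon$ approximation which runs in $2^{O(\epsilon^{-d}\log^2(1/\epsilon))}\,n\log n$ time. The time drops to $\epsilon^{-O(1)}n\log n$ once $m$ exceeds a constant multiple of $\epsilon^{-d}\log^2(1/\epsilon)$. In particular, the ratio $1-O((\log^2m/m)^{1/d})$ is attainable in polynomial time. The exponents $d$ and $1/d$ are optimal under standard assumptions. For all fixed $d\ge1$ and $\eta>0$, the ratio $1-m^{-1/d-\eta}$ is NP-hard to achieve, and the Exponential Time Hypothesis rules out a scheme with running time $2^{O(\epsilon^{-(d-\eta)})}n^{O(1)}$.
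\end{abstract}

\section{Introduction}
A scheduler for a multi-server system makes two decisions. It chooses a server for each thread, and it divides the resources of each server among the threads placed there. The utility of a thread depends on what it receives, and the scheduler wants the sum of the utilities to be large. Lai \emph{et al.}~\cite{Lai} named this the \emph{assign and allocate (AA)} problem. It describes the partitioning of shared caches in a multicore processor. It also describes the placement and sizing of virtual machines, where cores, memory and bandwidth all matter at once.

The main theorem of~\cite{Lai} concerns $n$ threads with concave utilities and $m$ servers, each with $C$ units of a single resource. It gives the ratio $2(\sqrt2-1)>0.828$ in $O(n(\log mC)^2)$ time, assuming $\log n=O((\log mC)^2)$. The analysis compares the algorithm with the utility obtained by pooling all servers into one. No larger ratio can be proved against that bound~\cite{PSS}.

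For fixed $\epsilon$, the ratio $1-\epsilon$ follows from the randomized scheme of Fairstein, Kulik and Shachnai~\cite{FKS} for multiple-choice multiple knapsack. That result has no near-linear time bound, and it covers only servers with one resource type. For several resource types, \cite{Lai} gives a heuristic without a guarantee. The best guarantee we know of in that setting is $1-1/e-\epsilon$, from the separable assignment problem~\cite{FGMS}.

We prove the following for identical servers, concave utilities and any fixed number $d\ge1$ of resource types. All our algorithms are deterministic.
\begin{enumerate}
\item We obtain the ratio $1-\epsilon$ in $2^{O(\epsilon^{-d}\log^2(1/\epsilon))}n\log n$ time (Theorem~\ref{thm-main}). For fixed $\epsilon$ this is $O(n\log n)$, which is independent of the capacities and within the time bound of~\cite{Lai}. For $d\ge2$ we know of no earlier approximation scheme.
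\item When $m$ is at least a constant multiple of $\epsilon^{-d}\log^2(1/\epsilon)$, the time is $\epsilon^{-O(1)}n\log n$. This gives the ratio $1-O((\log^2m/m)^{1/d})$ in polynomial time (Corollary~\ref{cor-main}). For a single resource the ratio is $1-O(\log^2m/m)$.
\item The exponent $1/d$ in this ratio is optimal unless $\mathrm P=\mathrm{NP}$. The exponent $d$ in the running time is optimal under the Exponential Time Hypothesis (ETH). Both bounds hold for every $d$, even for utilities which are sums of one function per resource (Theorem~\ref{thm-hard}).
\item Suppose $m=\epsilon^{-\theta}$ for a fixed $\theta>0$. For $\theta<d$, time $2^{O(m\log m)}n^2$ suffices (Theorem~\ref{thm-few}), and under ETH time $2^{O(m^{1-\eta})}n^{O(1)}$ does not, for any $\eta>0$. For $\theta>d$, the time is polynomial by item 2.
\end{enumerate}

The exponent $1/d$ comes from balancing two losses. By concavity, overloading a server by a fraction $\delta$ can be undone at the cost of an $O(\delta)$ fraction of its utility. So we may round all allocations onto $O(\delta^{1-d})$ rays. The allocations on one ray are totally ordered, and this lets us round a fractional solution with only $O(\log^2(1/\delta))$ additional servers per ray. Discarding that many servers again gives a total relative loss of $O(\delta+\delta^{1-d}\log^2(1/\delta)/m)$.

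Section~\ref{sec-related} reviews earlier work, and Section~\ref{sec-model} states the model. The lower bounds are in Section~\ref{sec-hard}. Section~\ref{sec-alg} develops a first approximation scheme, and Section~\ref{sec-fast} gives the faster algorithm and the main theorem. Section~\ref{sec-few} treats small $m$, and Section~\ref{sec-concl} lists open questions.

\section{Related Works}\label{sec-related}
Multiple knapsack has a polynomial time approximation scheme (PTAS) due to Chekuri and Khanna~\cite{CKmkp}, and an efficient one due to Jansen~\cite{Jansen}. Fairstein \emph{et al.}~\cite{FKS} gave a randomized PTAS for its multiple-choice version. After the utilities are discretized, this applies to AA with one resource, even with nonconcave utilities and unequal servers, neither of which we treat. With two resources, multiple knapsack has no PTAS unless $\mathrm P=\mathrm{NP}$, as shown by Cohen, Kulik and Shachnai~\cite{CKS}. Hence concavity cannot be dropped from our results when $d\ge2$.

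For one resource and utilities $\min(x,p_i)$, AA is the \emph{early work} scheduling problem. It is covered by the load balancing schemes of Alon \emph{et al.}~\cite{AAWY} and of Jansen, Klein and Verschae~\cite{JKV}. Palma Foster, Schewior and Soto~\cite{PSS} showed that its pooled relaxation has gap exactly $2(\sqrt2-1)$, and that the longest processing time rule achieves $11/12$. For jobs which are vectors, approximation schemes for load objectives were given by Chekuri and Khanna~\cite{CKvec} and by Epstein and Tassa~\cite{ET}. Bansal \emph{et al.}~\cite{BOVZ} gave an efficient scheme for vector makespan, and under ETH excluded time $\exp(o(\lfloor1/\epsilon\rfloor^{d/3}))$. In these problems the job sizes are given. In AA the algorithm chooses the sizes, and each thread values them differently.

The work closest to ours in method is that of Chen, Tao and Verschae~\cite{CTV} on $\ell_q$-norm load balancing. They used Karmarkar--Karp rounding~\cite{KK} to get a fully polynomial scheme when $m=\Omega(\epsilon^{-1}\log^2(1/\epsilon))$. Building on Chen, Jansen and Zhang~\cite{CJZ}, they also gave a gap reduction in which truth values travel along chains of small numbers with unique sums. Our reduction uses this idea, and for $d=1$ our lower bounds are essentially implicit in their construction. We give a short version without carries, whose digits can be spread evenly over $d$ resources.

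Our algorithms draw on several other known techniques. We group small vectors by direction, as in~\cite{ET}. We solve a linear program through its Lagrangian in the manner of~\cite{PST}, using the gradient analysis of Zinkevich~\cite{Zink}. We round fractional assignments with the buckets of Shmoys and Tardos~\cite{ST}. Finally, Eisenbrand \emph{et al.}~\cite{EKRS} bounded the additive integrality gap of vector packing by $O(w^2\log^3n)$ when the vectors form $w$ chains. The exponent $1/d$ requires a loss linear in the number of chains, which we obtain for fixed $d$ in Lemma~\ref{lem-kk}.

\section{Model}\label{sec-model}
There are $m$ servers, each with $C_k>0$ units of resource $k$ for $k=1,\dots,d$. An \emph{allocation} is a vector $x$ with $0\le x_k\le C_k$. Our results hold both when allocations are real and when allocations and capacities are integers.

Thread $i$, for $1\le i\le n$, has a utility function $f_i$ on allocations. We assume that $f_i$ is nonnegative, nondecreasing, and concave in each coordinate when the others are fixed. This is weaker than joint concavity. In the integer case, concavity in a coordinate means that the increments in that coordinate are nonincreasing.

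An \emph{assignment} gives each thread a server and an allocation $x_i$, possibly zero, so that the allocations on each server sum to at most $(C_1,\dots,C_d)$. Its utility is $\sum_if_i(x_i)$, and $F^*$ denotes the maximum utility. We assume $m<n$, since otherwise every thread can have its own server.

Throughout, $d$ is fixed and hidden constants may depend on it. Logarithms have base 2, and $0<\epsilon\le1/2$. An evaluation of $f_i$, an arithmetic operation or a rounding to an integer takes unit time. On rational data, the numbers we compute have length polynomial in $n$, $1/\epsilon$ and the lengths of the capacities and utility values.

\section{Hardness of the Problem}\label{sec-hard}
This section establishes the limits which our algorithms will approach. We use ETH in the form that satisfiability of 3CNF formulas with $\nu$ clauses cannot be decided in $2^{o(\nu)}$ time~\cite{IPZ}.

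\begin{theorem}\label{thm-hard}
Fix $d\ge1$ and $0<\eta<1$. The following hold even when $f_i(x)=\sum_{k}\min(x_k,D_{ik})$, where all $D_{ik}$ and $C_k$ are positive integers bounded by a polynomial in $m$.
\begin{enumerate}
\item[(a)] It is NP-hard to find an assignment with utility at least $(1-m^{-1/d-\eta})F^*$.
\item[(b)] Under ETH, such an assignment cannot be found in $2^{O(m^{1-\eta})}n^{O(1)}$ time.
\item[(c)] Under ETH, no algorithm achieves the ratio $1-\epsilon$ for all $\epsilon$ in $2^{O(\epsilon^{-(d-\eta)})}n^{O(1)}$ time.
\end{enumerate}
\end{theorem}

\subsection{Two tools}
We start from Dinur's quasilinear PCP theorem~\cite{Dinur}, combined with the linear size reduction to bounded occurrences in~\cite{PY}.

\begin{fact}\label{fact-pcp}
There are constants $B,\gamma_0>0$ and a polynomial time map from 3CNF formulas with $\nu$ clauses to 3CNF formulas with $\nu'\le\nu(\log\nu)^{O(1)}$ clauses, in which each variable occurs at most $B$ times. If the input is satisfiable, so is the output. Otherwise every truth assignment violates at least $\gamma_0\nu'$ clauses of the output.
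\end{fact}

An instance of \emph{3-dimensional matching (3DM)} has three parts of $p$ elements each, and a set of triples with one element from each part. A matching is a set of disjoint triples. The next lemma is due to Kann~\cite{Kann} and Petrank~\cite{Petrank}. We recall a proof because we need the size bound.

\begin{lemma}\label{lem-3dm}
For a constant $\gamma>0$, a 3CNF formula with $\nu$ clauses can be mapped in polynomial time to a 3DM instance with $p\le\nu(\log\nu)^{O(1)}$, in which each element lies in one, two or three triples. If the formula is satisfiable, there is a matching of size $p$. Otherwise all matchings have size at most $(1-\gamma)p$.
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact-pcp}. For a variable with $h$ occurrences and each $l\in\mathbb Z_h$, create ring elements $\alpha_l,\beta_l$, tips $T_l,F_l$, and triples $(\alpha_l,\beta_l,T_l)$ and $(\alpha_{l+1},\beta_l,F_l)$. A matching which covers the ring uses for this either all the $F_l$ or all the $T_l$. We read these cases as true and false, respectively. For each clause create two elements. For each literal of the clause, they form a triple with the tip $T_l$ of that occurrence if it is positive, and with $F_l$ if it is negative.

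Take three copies of this system, with the parts rotated cyclically, and join the three copies of each tip in a triple. The parts now have equal size $p=\Theta(\nu')$. A satisfying assignment, used in all three copies, gives a perfect matching. Conversely, suppose a matching misses $u$ elements, and read truth values from the covered rings of the first copy. A violated clause has an uncovered element, or has a variable whose ring has one. So at most $Bu$ clauses are violated, and $u=\Omega(p)$ if the formula is unsatisfiable.
\end{proof}

Let $Q=\{0,\dots,q-1\}^R$, $L=2R-1$, and $(\ell_1,\dots,\ell_L)=(1,2,\dots,R,\dots,2,1)$. The second tool is the rearrangeability of Bene\v s networks~\cite{Benes}.

\begin{lemma}\label{lem-benes}
Any permutation $\pi$ of $Q$ can be written, in time polynomial in $|Q|$, as $\pi_L\circ\dots\circ\pi_1$, where $\pi_s$ is a permutation which changes only coordinate $\ell_s$.
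\end{lemma}
\begin{proof}
The case $R=1$ is trivial. Otherwise call coordinates $2,\dots,R$ of a point its tail. Form a bipartite multigraph with one edge for each $a\in Q$, from the tail of $a$ to the tail of $\pi(a)$. It is $q$-regular, so it splits into perfect matchings numbered $0,\dots,q-1$. Let $\pi_1$ overwrite the first coordinate of $a$ with the number of its matching. For each value of the first coordinate, that matching is a permutation of the tails, which we decompose by induction. Finally $\pi_L$ corrects the first coordinate.
\end{proof}

\subsection{The reduction}
Take an instance from Lemma~\ref{lem-3dm}. It has between $p$ and $3p$ triples. Fix a constant $R>4d^2/\eta$ divisible by $d$, and let $q=\lceil(3p)^{1/R}\rceil$. Give the elements distinct \emph{addresses} in $Q$, and separately give the triples distinct addresses in $Q$.

The incidence graph of elements and triples is bipartite with degree at most 3, so its edges split into three matchings $\mu=1,2,3$. Extend matching $\mu$ to a permutation of $Q$ which takes addresses of elements to addresses of triples. Decompose it into $\pi_{\mu,1},\dots,\pi_{\mu,L}$ by Lemma~\ref{lem-benes}.

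\emph{Nodes and gates.} Each element is a \emph{node} of layer 0 and color 0. For an incidence of an element $v$ and a triple $e$ in matching $\mu$, create a \emph{wire} of nodes $w_0=v,w_1,\dots,w_L$. For $s\ge1$, the new node $w_s$ has layer $s$, color $(\mu,s)$ and address $a(w_s)=\pi_{\mu,s}(a(w_{s-1}))$. Thus $w_L$ has the address of $e$. Every node is determined by its color and address.

The sets $\{w_{s-1},w_s\}$ are called \emph{links}. The last nodes of the three wires of a triple form its \emph{terminal}. Links and terminals are called \emph{gates}. Each triple has $3L+1$ gates of its own, and the nodes of a gate have distinct colors.

The \emph{signature} $\sigma(w)$ of a node is the integer vector consisting of the indicator vector of its color, the address $a(w)$, the number $\|a(w)\|_2^2$, and two check entries numbered 0 and 1. If $w$ has layer $s<L$, then check entry $s\bmod 2$ equals $a(w)_{\ell_{s+1}}$. All other check entries are zero. The use of the squared norm goes back to Behrend~\cite{Behrend}.

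\begin{lemma}\label{lem-sig}
If the signatures of a multiset of nodes have the same sum as the signatures of a gate $g$, then the multiset is $g$.
\end{lemma}
\begin{proof}
If $h$ vectors $a_l$ have sum $ha$ and their squared norms have sum $h\|a\|_2^2$, then $\sum_l\|a_l-a\|_2^2=0$, so they all equal $a$.

By the color entries, the multiset has one node of each color in $g$ and no others. If $g$ is a terminal, its nodes have a common address, and the observation above finishes the proof.

Otherwise $g=\{w_{s-1},w_s\}$, and the multiset consists of a node $w'$ of layer $s-1$ and a node $w''$ of layer $s$. Nodes of layer $s$ contribute nothing to check entry $(s-1)\bmod2$. So $a(w')$ and $a(w_{s-1})$ agree in coordinate $\ell_s$. By the address sum, so do $a(w'')$ and $a(w_s)$. Now delete coordinate $\ell_s$ and subtract its contribution from the squared norms. The addresses of $w_{s-1}$ and $w_s$ become equal, and the observation applies again.
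\end{proof}

\emph{Threads.} Give the elements of the three parts \emph{charges} $\omega=1,1,-2$, respectively. The nodes and links of a wire inherit the charge of its element. Terminals have charge 0. As in the reduction from 3DM to 4-partition~\cite{GJ}, we use one distinguished copy of each node along with dummy copies. Each thread $i$ has a vector $z_i$ and a weight $h_i$.
\begin{itemize}
\item A node $w$ has one \emph{token} thread for each gate containing it. One token is \emph{marked} and has vector $(\sigma(w),\omega(w))$. The others have vector $(\sigma(w),0)$. Tokens have weight 1.
\item A gate $g$ has one \emph{anchor} thread, with vector $-(\sum_{w\in g}\sigma(w),\omega(g))$ and weight $7-|g|\in\{4,5\}$.
\end{itemize}
Let the number of servers $m=\Theta(p)$ be the number of gates. Then $n\le4m$, and
\begin{equation}\label{eq-total}
\textstyle\sum_ih_i=7m,\qquad\sum_iz_i=0.
\end{equation}
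For the last entry of the second sum, note that the charge of $w_s$ cancels that of the link $\{w_{s-1},w_s\}$, and the charges of the elements sum to zero.

\emph{Demands.} Entry $l$ of every $z_i$ has absolute value at most $B_l$, where $B_l=2$ for color and charge entries, $B_l=3q$ for address and check entries, and $B_l=3Rq^2$ for the norm entry. Give $R/d$ address entries to each resource, and all remaining entries to resource 1. Let $E_k(z)$ be the integer whose mixed radix digits, possibly negative, are the entries of $z$ given to resource $k$, with radix $7B_l+1$ for entry $l$.

The map $E=(E_1,\dots,E_d)$ is linear. If $z$ is a sum of at most seven of the $z_i$ and $E(z)=0$, then $z=0$. Indeed, the lowest nonzero digit would have to be divisible by its radix, but it is smaller than the radix in absolute value. Set
\begin{gather*}
M=1+8\max_{i,k}|E_k(z_i)|,\qquad C_1=\dots=C_d=C=7M,\\
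D_{ik}=h_iM+E_k(z_i).
\end{gather*}
Then $0<D_{ik}<C$, and
\begin{equation}\label{eq-C}
C=O(q^{R/d+4})=O(m^{1/d+4/R}).
\end{equation}

\subsection{Analyzing the reduction}
Call a set of threads \emph{exact} if its demands $D_{ik}$ sum to $C$ for every $k$.

\begin{lemma}\label{lem-exact}
A set is exact if and only if it consists of the anchor of a gate $g$ and one token of each node of $g$, where exactly one token is marked if $g$ is a link, and all or none are marked if $g$ is a terminal.
\end{lemma}
\begin{proof}
The listed sets have weight 7 and vector sum 0, so they are exact. Conversely, let an exact set have total weight $W$. Since $|E_k(z_i)|<h_iM/8$, we have $|W-7|<W/8$, and so $W=7$. Thus the set has at most seven threads and $E(\sum z_i)=0$, which gives $\sum z_i=0$. The weights allow at most one anchor, and the color entries require at least one. Lemma~\ref{lem-sig} now identifies the nodes of the tokens, and the charge entry gives the condition on the marks.
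\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-hard}]
Fix a placement of the threads, and let $\Lambda_{jk}$ be the total demand for resource $k$ on server $j$. By~\eqref{eq-total}, $\sum_j\Lambda_{jk}=mC$. Hence the best utility for this placement is
\begin{equation}\label{eq-util}
\sum_{j,k}\min(C,\Lambda_{jk})=dmC-\frac12\sum_{j,k}|\Lambda_{jk}-C|.
\end{equation}

Suppose there is a perfect matching, and give each gate a server. For a triple in the matching, each link $\{w_{s-1},w_s\}$ takes the marked token of $w_{s-1}$ and the unmarked token of $w_s$, and the terminal takes marked tokens. For the other triples, exchange the roles of marked and unmarked. Every thread is used once and every server is exact. So $F^*=dmC$.

Now take any placement, and suppose $b$ servers are not exact. By Lemma~\ref{lem-exact}, all but $b$ anchors are on exact servers. Call a triple \emph{intact} if the anchors of all its gates are on exact servers. At most $b$ triples are not intact.

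On a wire of an intact triple, each node $w_s$ with $s\ge1$ gives one of its two tokens to each of its two gates. By induction along the wire, the terminal has the marked token of $w_L$ if and only if the first link has the marked token of $w_0$. So an intact triple has the marked tokens of all three of its elements, or of none. The intact triples of the first kind form a matching. If all triples containing an element are intact, then they use all its tokens, so the element is covered by this matching. At most $3b$ elements are therefore uncovered.

If the formula is unsatisfiable, it follows that $b\ge\gamma p$ for every placement. By~\eqref{eq-util} and~\eqref{eq-C}, $F^*\le(1-\epsilon_0)dmC$, where
\[
\epsilon_0=\frac{\gamma p}{2dmC}=\Omega(m^{-1/d-4/R}).
\]
Thus a $1-\epsilon$ approximation with $\epsilon<\epsilon_0$ decides the formula. Since $4/R<\eta$, we have $m^{-1/d-\eta}<\epsilon_0$ for large $m$, which proves (a). Part (b) follows because $m\le\nu(\log\nu)^{O(1)}$. For (c), take $\epsilon=\epsilon_0/2$. Then $\epsilon^{-(d-\eta)}=O(m^{1-\eta/d+4d/R})$, and the exponent of $m$ is less than 1 by the choice of $R$.
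\end{proof}

\section{Approximation Scheme for Concave Functions}\label{sec-alg}
Our first algorithm has three steps. It restricts the threads to a small set of requests, and describes each server by the slots it offers. It then distributes the slots fractionally among the threads. Finally it rounds this distribution and removes the resulting overload. We fix a power $\delta$ of $1/2$ with $4d\delta\le1$.

\subsection{Removing overload}
The next lemma is the only place where concavity is used. It applies the linear lower bound on a concave function from~\cite{Lai} to one resource at a time.

\begin{lemma}\label{lem-trim}
Suppose $h$ threads have allocations $x_i$ with $\sum_ix_{ik}\le(1+\beta)C_k$ for all $k$. In $O(h\log(h+1))$ time we can reduce the allocations so that they fit on one server and keep at least a $(1+\beta)^{-d}$ fraction of their total utility.
\end{lemma}
\begin{proof}
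Process the resources in turn. Suppose resource $k$ has load $\Lambda>C_k$. Define the density of a thread with $x_{ik}>0$ to be $f_i(x_i)/x_{ik}$. By concavity and nonnegativity, taking $a\le x_{ik}$ units from the thread costs at most $a$ times its density. Remove $\Lambda-C_k$ units, starting from the lowest densities. This costs at most a $(\Lambda-C_k)/\Lambda$ fraction of the current utility, so at least a $1/(1+\beta)$ fraction remains. Integer allocations stay integer.
\end{proof}

\subsection{Discretization}
From now on we measure resource $k$ in units of $C_k$, so that a server has capacity $\one=(1,\dots,1)$. For a real vector $v\ge0$, let $\langle v\rangle$ be the largest allocation which is at most $v$.

Let $\rho=\delta^d=2^{-H}$. The set of \emph{directions} is
\[
U=\{u\in\{\delta,2\delta,\dots,1\}^d:\|u\|_\infty=1\}.
\]
We have $|U|\le d\delta^{1-d}$, and so $\rho|U|\le d\delta$. The \emph{lengths of level $h$}, for $0\le h\le H+\lceil\log n\rceil$, are the numbers $2^{-h-1}(1+a\delta)$ with $a=1,\dots,1/\delta$. They lie in $(2^{-h-1},2^{-h}]$ and include $2^{-h}$.

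A \emph{request} is a pair $r=(u,t)$ of a direction and a length. It stands for the vector $tu$. We write $t(r)=t$ and $f_i(r)=f_i(\langle tu\rangle)$, and note that $f_i(r)\le F^*$. The set $\mathcal R$ of requests has size $O(\delta^{-d}\log(n/\delta))$. A request is \emph{long} if $t>\rho$, and \emph{short} otherwise.

A \emph{slot type} is a request with $t\ge\rho$. The number of slot types is
\[
N=|U|(H/\delta+1)=O(\delta^{-d}\log(1/\delta)).
\]
A long request $(u,t)$ uses one slot of type $(u,t)$. A short request $(u,t)$ uses a $t/\rho$ fraction of a slot of type $(u,\rho)$.

\begin{definition}
A \emph{configuration} is a vector $c\in\mathbb Z_{\ge0}^N$ of slot counts with $\sum_{(u,t)}c_{u,t}\,tu\le(1+4d\delta)\one$. Let $\mathcal K$ be the set of configurations.

A \emph{plan} is a vector $y=(y_{ir})\ge0$ with $\sum_{r\in\mathcal R}y_{ir}\le1$ for each thread $i$. Its value is $\val(y)=\sum_{i,r}f_i(r)y_{ir}$. Its slot usage $Ay\in\mathbb R^N$ is given by
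\begin{align*}
(Ay)_{u,t}&=\textstyle\sum_iy_{i,(u,t)}\quad\text{for }t>\rho,\\
(Ay)_{u,\rho}&=\textstyle\sum_i\sum_{t\le\rho}(t/\rho)\,y_{i,(u,t)}.
\end{align*}
\end{definition}

Every direction has a coordinate equal to 1. Hence the slots of a configuration have total length at most $2d$, and there are at most $2d/\rho$ of them. Let
\[
Y=\Bigl\{\text{plans }y:\sum_{i,r}t(r)y_{ir}\le2dm\Bigr\},\qquad V=\max_{y\in Y}\val(y).
\]
For $y\in Y$ we have $\|Ay\|_1\le2dm/\rho$. We first show that the discretization loses no utility.

\begin{lemma}\label{lem-relax}
There are $y^*\in Y$ and a sum $b^*$ of $m$ configurations such that $Ay^*\le b^*$ and $\val(y^*)\ge F^*$.
\end{lemma}
\begin{proof}
Let $x$ be an allocation in an optimal assignment, and let $\xi=\|x\|_\infty$. Round the coordinates of $x/\xi$ up to positive multiples of $\delta$ to get a direction $u$. If $\xi=0$, take any $u$. Let $t$ be the smallest length with $t\ge\xi$. Then $t\le(1+\delta)\xi+\delta/n$, and so
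\[
x\le tu\le x+(2\delta\xi+\delta/n)\one.
\]
Let $y^*$ give each thread its request $(u,t)$. By monotonicity, $\val(y^*)\ge F^*$.

The numbers $\xi$ on one server sum to at most $d$. So the requests on it sum to at most $(1+2d\delta+\delta)\one$. Give the server the slots which these requests use, rounding the number of slots of each type $(u,\rho)$ up to an integer. The rounding adds at most $\rho|U|\le d\delta$ to each coordinate, so we obtain a configuration. Let $b^*$ be the sum of these configurations. Then $Ay^*\le b^*$. The total length of the requests is at most that of the slots, so $y^*\in Y$.
\end{proof}

\subsection{Finding a fractional plan}
Linear optimization over $Y$ is the linear multiple-choice knapsack problem, which Dyer~\cite{Dyer} and Zemel~\cite{Zemel} solved in linear time.

\begin{fact}\label{fact-mckp}
A linear function can be maximized over $Y$ in $O(n|\mathcal R|)$ time. In the solution, at most one thread has fractional entries, and it has at most two nonzero entries.
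\end{fact}

In particular we can compute $V$. We assume $V>0$, since otherwise $F^*=0$.

\begin{lemma}\label{lem-V}
$V\le(4d+3)F^*$.
\end{lemma}
\begin{proof}
Take a maximizer of $\val$ from Fact~\ref{fact-mckp}, and give the fractional thread the best of its requests. We obtain requests with total value at least $V$ and total length at most $2dm+1$. Next fit packs them into at most $4dm+3$ groups, each of total length at most 1. Each group fits on a server. Keep the $m$ most valuable groups.
\end{proof}

The next lemma serves both of our main algorithms. Its set $P$ describes the available slots.

\begin{lemma}\label{lem-lp}
Let $P$ be either $m\cdot\operatorname{conv}(\mathcal K)$, or a set containing a single sum of $m$ configurations. Let $0<\zeta<1$. In $(\delta\zeta)^{-O(1)}n\log n$ time we can compute $y\in Y$, with $(\delta\zeta)^{-O(1)}n$ nonzero entries, and $b\in P$, such that if $b^*\in P$ then
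\[
\val(y)\ge F^*-\zeta V\quad\text{and}\quad Ay\le b+\zeta m\one.
\]
In the first case $b$ is given as $\sum_cz_cc$, with $z\ge0$, $\sum_cz_c=m$ and $(\delta\zeta)^{-O(1)}$ terms.
\end{lemma}
\begin{proof}
We maintain slot prices in the box $[0,2/\zeta]^N$, whose diameter is at most $\Delta=2N/\zeta$. Let $G=4d/\rho$, $\kappa=\zeta/G^2$, $T=\lceil\Delta^2G^2/\zeta^2\rceil$ and $\lambda^1=0$. For $s=1,\dots,T$, choose $(y^s,b^s)\in Y\times P$ maximizing
\[
\val(y)/V-\lambda^s\cdot(Ay-b)/m.
\]
Set $g^s=(Ay^s-b^s)/m$, and let $\lambda^{s+1}$ be the point of the box nearest to $\lambda^s+\kappa g^s$. Output the averages $y$ and $b$ of the $y^s$ and the $b^s$.

The maximization splits into one over $Y$, solved by Fact~\ref{fact-mckp}, and one over $P$. The latter is trivial, or asks for a configuration maximizing $\lambda^s\cdot c$. The coordinates of all slot vectors $tu$ are multiples of $\rho\delta^2$. So the knapsack dynamic program over $d$-dimensional loads finds this configuration in $\delta^{-O(1)}$ time. The bounds on time and size follow.

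We have $\|g^s\|_2\le G$. Projection onto the box does not increase the distance to a point $\lambda$ of the box, so
\[
\|\lambda^{s+1}-\lambda\|_2^2\le\|\lambda^s-\lambda\|_2^2-2\kappa\, g^s\cdot(\lambda-\lambda^s)+\kappa^2G^2.
\]
Summing over $s$ gives
\[
\frac1T\sum_sg^s\cdot(\lambda-\lambda^s)\le\frac{\Delta^2}{2\kappa T}+\frac{\kappa G^2}2\le\zeta.
\]
Suppose $b^*\in P$. Comparing $(y^s,b^s)$ with $(y^*,b^*)$ shows $\val(y^s)/V-\lambda^s\cdot g^s\ge F^*/V$. Hence, for every $\lambda$ in the box,
\[
\val(y)/V-\lambda\cdot(Ay-b)/m\ge F^*/V-\zeta.
\]
Taking $\lambda=0$ bounds the value. Next let $\lambda$ be $2/\zeta$ at one slot type $\tau$ and zero elsewhere. Since $\val(y)\le V$, we get $(2/\zeta)(Ay-b)_\tau/m\le1+\zeta\le2$. This bounds the usage.
\end{proof}

\subsection{From a plan to an assignment}
\begin{lemma}\label{lem-real}
Suppose we are given configurations $c^1,\dots,c^{m'}$ with sum $b$, where $m'\ge m$. Let $y$ be a plan with $Ay\le b+(\delta/N)\one$ and at most $S$ nonzero entries, where $S\ge n$. In $O(S\log(S/\delta)+m'N)$ time we can find an assignment on $m$ servers with utility at least
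\[
\frac m{m'}\,(1+6d\delta)^{-d}\,\bigl(\val(y)-2\delta F^*\bigr).
\]
\end{lemma}
\begin{proof}
First decrease entries of $y$ until $(Ay)_{u,t}\le b_{u,t}$ for all $t>\rho$. This removes mass at most $\delta$ in total, and value at most $\delta F^*$.

For each slot type, list the positive entries $y_{ir}$ which use it, in nonincreasing order of $t(r)$. Cut the list into consecutive \emph{buckets} of mass 1, splitting entries when needed. The last bucket may be lighter. Regard a piece of $y_{ir}$ as an edge of weight $f_i(r)$ between thread $i$ and its bucket. We obtain a fractional matching in a bipartite multigraph with at most $2S$ edges.

We make it integral by the standard method of rounding one bit at a time. Round the masses down to multiples of a unit $2^{-g}$, where $g=\lceil\log(2S/\delta)\rceil$. This loses at most $\delta F^*$. Now take the edges whose mass is an odd multiple of the unit. Split them into closed trails and open trails, so that each vertex of odd degree ends exactly one open trail and no other vertex ends any. Along each trail, alternately add and subtract one unit, with the sign which does not decrease the weight. Closed trails have even length, so only vertices of odd degree change their mass, and by one unit. Their mass was an odd multiple of the unit, so it stays at most 1. All masses are now multiples of twice the unit. After $g$ such passes, each taking $O(S)$ time, we have a matching. Each matched thread receives the request of its edge.

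A type $(u,t)$ with $t>\rho$ has at most $b_{u,t}$ buckets. So its requests fit into its slots on $m'$ servers with configurations $c^1,\dots,c^{m'}$.

Now consider a type $\tau=(u,\rho)$. The request matched to its first bucket has length at most $\rho$. The request matched to any later bucket is no longer than the average length in the preceding bucket. So the matched requests have total length at most $\rho+\rho(Ay)_\tau\le\rho(b_\tau+2)$. Let each server $j=2,\dots,m'$ take these requests until it has total length at least $\rho c^j_\tau$ or none remain. Server 1 takes the rest. Then every server $j$ gets total length at most $\rho(c^j_\tau+2)$.

Each load is therefore at most $1+4d\delta+2\rho|U|\le1+6d\delta$. Give a thread with request $(u,t)$ the allocation $\langle tu\rangle$, and apply Lemma~\ref{lem-trim} on each server. Keep the $m$ servers with the largest utility. All other threads get the zero allocation on any of these servers.
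\end{proof}

\subsection{Solving the concave problem}
Algorithm~\ref{alg1} tries every possibility for $b^*$.

\begin{algorithm}
\caption{}\label{alg1}
\begin{algorithmic}[1]
\State $\mathcal B_0\gets\{0\}$
\For{$j=1,\dots,m$}
\State $\mathcal B_j\gets\mathcal B_{j-1}+\mathcal K$, storing one decomposition per vector
\EndFor
\For{$b\in\mathcal B_m$}
\State Get $y$ from Lemma~\ref{lem-lp} with $P=\{b\}$, $\zeta=\delta/(Nm)$
\State If $Ay\le b+(\delta/N)\one$, apply Lemma~\ref{lem-real} with $m'=m$
\EndFor
\State \textbf{return} the best assignment found
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-alg1}
Algorithm~\ref{alg1} returns an assignment with utility at least $(1-O(\delta))F^*$. It runs in $(m/\delta)^{O(\delta^{-d}\log(1/\delta))}\,n\log n$ time.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem-relax}, $b^*\in\mathcal B_m$. For $b=b^*$, Lemmas~\ref{lem-lp} and~\ref{lem-V} show that the test in line 7 succeeds and that $\val(y)\ge(1-(4d+3)\delta)F^*$. By Lemma~\ref{lem-real}, the utility is at least $(1+6d\delta)^{-d}(1-(4d+5)\delta)F^*$.

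The sets $\mathcal K$ and $\mathcal B_j$ consist of integer points of $[0,2dm/\rho]^N$. So they can be listed in $(m/\delta)^{O(N)}$ time. Each $b$ is processed in $(m/\delta)^{O(1)}n\log n$ time.
\end{proof}

\section{A Faster Algorithm for Many Servers}\label{sec-fast}
When $m$ is large, we can choose the configurations fractionally and avoid the enumeration. Rounding up a basic solution could cost about $N$ servers. We reduce this by a factor of almost $1/\delta$, using the fact that a slot can serve a shorter request in the same direction.

\subsection{Algorithm description}
For $u\in U$ and $0\le h\le H$, the \emph{band} $(u,h)$ is the set of slot types with direction $u$ and a length of level $h$. The band $(u,H)$ contains only the type $(u,\rho)$. We say $b'\in\mathbb R^N$ \emph{dominates} $b$ if, in every band and for every $t$,
\[
\sum_{t'\ge t}b'_{u,t'}\ge\sum_{t'\ge t}b_{u,t'},
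\]
where both sums range over the types of the band.

Algorithm~\ref{alg2} finds a plan together with fractional multiplicities of configurations. It rounds the multiplicities so that the new slots dominate the old ones. It then lengthens the requests in the plan to fit the new slots.

\begin{algorithm}
\caption{}\label{alg2}
\begin{algorithmic}[1]
\State Get $y,z$ from Lemma~\ref{lem-lp} with $P=m\cdot\operatorname{conv}(\mathcal K)$, $\zeta=\delta/N$
\State Add $\zeta m$ to $z_c$ for each of the $N$ one-slot configurations $c$
\State Round $z$ to $z'$ by Lemma~\ref{lem-kk}, and let $b'=\sum_cz'_cc$
\State Change $y$ to $y'$ with $Ay'\le b'$ by Lemma~\ref{lem-lift}
\State \textbf{return} the assignment of Lemma~\ref{lem-real} for $y'$, using $z'_c$ copies of each configuration $c$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm analysis}
The rounding in line 3 follows the geometric grouping of Karmarkar and Karp~\cite{KK}, carried out in all bands at once.

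\begin{lemma}\label{lem-kk}
Let $z\in\mathbb R^{\mathcal K}_{\ge0}$ have $\delta^{-O(1)}$ nonzero entries. In $\delta^{-O(1)}$ time we can find an integer vector $z'\ge0$ such that $\sum_cz'_cc$ dominates $\sum_cz_cc$, and
\[
0\le\sum_cz'_c-\sum_cz_c=O(\delta^{1-d}\log^2(1/\delta)).
\]
\end{lemma}
\begin{proof}
We proceed in rounds. Suppose $s\ge2$ entries of $z$ are not integers. Take one copy of each of these $s$ configurations, and let each slot of configuration $c$ have weight $z_c$. In each band $(u,h)$, list these slots in nonincreasing order of length. Cut the list into consecutive \emph{groups} of exactly $16d\,2^h$ slots, and a remainder with fewer slots. A group has total length more than $8d$, while all the slots together have total length at most $2ds$. So there are at most $s/4$ groups over all bands.

Let the $s$ fractional entries vary in the intervals $[\lfloor z_c\rfloor,\lceil z_c\rceil]$, keeping their sum and the total weight of each group fixed. This defines a nonempty polytope by at most $s/4+1$ linear equations on a box. Move $z$ to a vertex of it. At most $s/4+1\le3s/4$ entries remain fractional.

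In the list of band $(u,h)$, the slots of length at least $t$ form a prefix. This prefix consists of whole groups and fewer than $16d\,2^h$ further slots. Each weight changes by at most 1. So the round decreases each sum in the definition of dominance for this band by at most $16d\,2^h$.

After $J=O(\log(1/\delta))$ rounds at most one entry is fractional, and we round it up. For each band $(u,h)$, add $16dJ$ copies of the configuration made of $2^h$ slots of type $(u,2^{-h})$. This is the longest type of the band, so all losses are made up. The number of added configurations is $16dJ|U|(H+1)=O(\delta^{1-d}\log^2(1/\delta))$.
\end{proof}

\begin{lemma}\label{lem-lift}
Let $y$ be a plan with $S$ nonzero entries, and let $b'\ge0$ dominate $Ay$. In $O(S+N)$ time we can find a plan $y'$ with at most $S+N$ nonzero entries, $Ay'\le b'$ and $\val(y')\ge\val(y)$.
\end{lemma}
\begin{proof}
Dominance in the band $(u,H)$ says $(Ay)_{u,\rho}\le b'_{u,\rho}$, so short requests need no change. In any other band, go through the entries of $y$ in nonincreasing order of length. Move their mass to the longest type of the band whose capacity $b'_{u,t}$ is not yet used up, splitting an entry when a type becomes full. By dominance, no mass moves to a shorter request. So the value does not decrease. Each thread keeps its total mass, and there is at most one split per type.
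\end{proof}

\begin{theorem}\label{thm-alg2}
If $m\ge\delta^{-d}\log^2(1/\delta)$, then Algorithm~\ref{alg2} returns an assignment with utility at least $(1-O(\delta))F^*$, in $\delta^{-O(1)}n\log n$ time.
\end{theorem}
\begin{proof}
In line 1 we have $b^*\in P$. So $\val(y)\ge(1-(4d+3)\delta)F^*$ by Lemmas~\ref{lem-lp} and~\ref{lem-V}. After line 2, $Ay\le\sum_cz_cc$ and $\sum_cz_c=(1+\delta)m$. By Lemma~\ref{lem-kk}, $b'$ dominates $Ay$, and $m'=\sum_cz'_c$ satisfies
\[
m\le m'\le(1+\delta)m+O(\delta^{1-d}\log^2(1/\delta))=(1+O(\delta))m.
\]
The bound on the utility now follows from Lemmas~\ref{lem-lift} and~\ref{lem-real}. Since $1/\zeta=\delta^{-O(1)}$ and $m'=O(n)$, every line takes $\delta^{-O(1)}n\log n$ time.
\end{proof}

Combining the two algorithms gives our main result.

\begin{theorem}\label{thm-main}
For every fixed $d\ge1$ there is a constant $K$ with the following property. Given an AA instance as in Section~\ref{sec-model} and $0<\epsilon\le1/2$, a deterministic algorithm finds an assignment with utility at least $(1-\epsilon)F^*$ in time
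\[
2^{O(\epsilon^{-d}\log^2(1/\epsilon))}\,n\log n.
\]
If $m\ge K\epsilon^{-d}\log^2(1/\epsilon)$, the time is $\epsilon^{-O(1)}n\log n$.
\end{theorem}
\begin{proof}
Choose $\delta=\Theta(\epsilon)$ small enough that the losses in Theorems~\ref{thm-alg1} and~\ref{thm-alg2} are at most $\epsilon F^*$. If $m\ge\delta^{-d}\log^2(1/\delta)$, run Algorithm~\ref{alg2}. Otherwise $m/\delta=\delta^{-O(1)}$, and Algorithm~\ref{alg1} runs within the first bound.
\end{proof}

\begin{corollary}\label{cor-main}
For fixed $d$ and all $m\ge2$, the ratio $1-O((\log^2m/m)^{1/d})$ can be achieved deterministically in $m^{O(1)}n\log n$ time.
\end{corollary}
\begin{proof}
For bounded $m$ there is nothing to prove. For large $m$, let $\delta$ be the smallest power of $1/2$ which is at least $(\log^2m/m)^{1/d}$. Then $4d\delta\le1$ and $1/\delta\le m$. Thus $\delta^{-d}\log^2(1/\delta)\le m$, and Theorem~\ref{thm-alg2} applies.
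\end{proof}

By Theorem~\ref{thm-hard}(a), the exponent $1/d$ cannot be raised unless $\mathrm P=\mathrm{NP}$. By Theorem~\ref{thm-hard}(c), the exponent $d$ in the running time of Theorem~\ref{thm-main} cannot be lowered unless ETH fails.

\section{Algorithm for Few Servers}\label{sec-few}
When $m$ is much smaller than $\epsilon^{-d}$, a standard dynamic program over rounded loads, followed by Lemma~\ref{lem-trim}, has a better dependence on $\epsilon$ than Algorithm~\ref{alg1}. We include it to show that Theorem~\ref{thm-hard}(b) is also nearly tight.

\begin{theorem}\label{thm-few}
For fixed $d$, the ratio $1-\epsilon$ can be achieved in time $(\epsilon^{-1}\log n)^{O(m)}\,n\le(m/\epsilon)^{O(m)}n^2$.
\end{theorem}
\begin{proof}
Let $h=\lceil\log n\rceil+1$. Let $\Gamma$ consist of 0 and those numbers $(\delta/n)(1+\delta/h)^a$, $a=0,1,\dots$, which are at most $1+4\delta$. Then $|\Gamma|=(\delta^{-1}\log n)^{O(1)}$.

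Put the threads at the leaves of a binary tree with at most $h$ levels. Each tree node has a table indexed by matrices in $\Gamma^{m\times d}$. An entry records, through pointers, servers and allocations for the threads below the node, with loads bounded by its index. At a leaf, for each server $j$ and each $v\in\Gamma^d$, we record the allocation $\langle v\rangle$ on server $j$. Its index has row $j$ equal to $v$ and zeros elsewhere. At an inner node we combine all pairs of entries of the children. We round the sum of their indices up to $\Gamma$, discard the pair if this is impossible, and keep the most valuable pair for each index.

Consider an optimal assignment, and add $\delta/n$ to each coordinate of each thread's load. By induction, a node of height $g$ has an entry which is worth at least as much as its threads are in the optimum, and whose index is at most $(1+\delta/h)^{g+1}$ times their increased loads. The pairs used in this induction are never discarded, since $(1+\delta/h)^h(1+\delta)\le e^{2\delta}\le1+4\delta$. So the best entry at the root has value at least $F^*$ and loads at most $1+4\delta$. Apply Lemma~\ref{lem-trim} to it, and take $\delta=\Theta(\epsilon)$.

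The running time is $|\Gamma|^{O(m)}n$. The second bound follows from $(\ln n)^a\le a!\,n$ for positive integers $a$.
\end{proof}

Let $m=\epsilon^{-\theta}$ for a fixed $0<\theta<d$. Then Theorem~\ref{thm-few} gives time $2^{O(m\log m)}n^2$. Also $\epsilon\le m^{-1/d-\eta}$ for all small $\eta>0$. So under ETH, Theorem~\ref{thm-hard}(b) excludes time $2^{O(m^{1-\eta})}n^{O(1)}$.

\section{Conclusion}\label{sec-concl}
For identical servers and concave utilities, we raised the ratio attainable for AA in near-linear time from $0.828$ to $1-\epsilon$, for any fixed $\epsilon$ and any fixed number $d$ of resource types. The best error attainable in polynomial time is $m^{-1/d+o(1)}$ unless $\mathrm P=\mathrm{NP}$. Under ETH, the time for error $\epsilon$ is exponential in $\epsilon^{-d+o(1)}$ in the worst case.

Our lower bounds determine only these exponents, and we do not know which logarithmic factors are necessary. The hidden constants and polynomials are large, and we have not implemented the algorithms. The greedy algorithm of~\cite{Lai} is likely to remain the practical choice. We also leave open the corresponding bounds for servers with different capacities, and for $d$ growing with the input.

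\end{document}
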